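# Tight Dimensionality Reduction Bounds for the KDE Modes of All Subsets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random projection to $O(\log^3 n/\epsilon^2)$ dimensions preserves the mode value of an $n$-point kernel density estimate up to relative error $\epsilon$. Luo, Musco and Widdershoven (2023) proved this for the Gaussian, logistic, sigmoid and generalized Gaussian kernels, and their argument extends to all subsets of the data at once. We show that for this all-subsets guarantee their dimension is optimal, even among nonlinear, data-dependent embeddings. Moreover, any sketch with this guarantee needs $\Omega(\log^3 n/\epsilon^2)$ bits per point. Both bounds are tight for $\epsilon\ge 1/\mathrm{polylog}(n)$, and remain so up to polynomially large approximation factors. Known lower bounds for preserving distances yield only $\Omega(\log n/\epsilon^2)$. We also show that the exponent $2d_2/d_1+1$ in Luo et al.'s bound for general relative-distance smooth kernels is optimal for every pair $d_1,d_2$.

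## 1 Introduction

A *kernel density estimate* (KDE) places a copy of a kernel $\kappa$ at each point of a configuration $M=(m_1,\dots,m_n)$ in Euclidean space. Its *mode* is the location where the sum is largest. We ask how many dimensions are needed to preserve the height of the mode.

A compressed data set is often queried on only part of the data, such as one class, one time window, or the points left after outliers are removed. For each nonempty $S\subseteq[n]$ we therefore consider the *mode value*
$$\mu_M(S)=\max_x\sum_{i\in S}\kappa(\|x-m_i\|^2).$$
A configuration $M'=(m'_1,\dots,m'_n)$ is an *$\epsilon$-mode embedding* of $M$ if
$$e^{-\epsilon}\mu_M(S)\le \mu_{M'}(S)\le e^{\epsilon}\mu_M(S)\qquad\text{for all } S. \tag{1}$$
Let $w(n,\epsilon)$ be the least $w\ge1$ such that every $M$ has an $\epsilon$-mode embedding in $\mathbb R^w$. The embedding may depend on $M$ in any way. Let $b(n,\epsilon)$ be the least worst-case number of bits in a sketch of $M$ that determines every $\mu_M(S)$ within a factor $e^{\pm\epsilon}$.

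### 1.1 Prior Work

Lee et al. (2021) combined the Johnson-Lindenstrauss (JL) lemma with Kirszbraun's theorem to reduce Gaussian mode finding to $O(\log^3 n/\epsilon^2)$ dimensions. Luo et al. (2023) extended this to *relative-distance smooth* kernels, a class described by two exponents $d_1\le d_2$ (Definition 2.1). For $\epsilon\ge1/n$, their Lemma 3.4 gives dimension
$$O\big(\log^{2d_2/d_1+1}(n)/\epsilon^2\big).$$
The Gaussian, logistic, sigmoid and generalized Gaussian kernels all have $d_1=d_2$. Luo et al. point out that replacing $\log^3n$ by $\log n$ in the exponent of their running time would give a polynomial time algorithm.

Both papers state their guarantee for $S=[n]$. Their argument gives (1) at no extra cost, as we record in Proposition 2.5. Simultaneous guarantees are familiar from clustering, where one projection preserves the cost of every partition (Makarychev et al., 2019).

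For pairwise distances the optimal dimension is known. Larsen and Nelson (2017) and Alon and Klartag (2017) proved the lower bounds, and Jain (2026) completed the upper bound for very small errors. In particular, for $n^{-0.49}\le\epsilon\le0.1$, preserving squared distances in the unit ball to additive error $\epsilon$ takes $\Omega(\log n/\epsilon^2)$ dimensions (Alon and Klartag, 2017, Corollary 2.1).

This bound transfers to (1) through two-point subsets. For the Gaussian and Cauchy kernels, two points at squared distance $t\le1/3$ have mode value $2\kappa(t/4)$, which determines $t$ to within $O(\epsilon)$. The resulting bound matches the $O(\log n/\epsilon^2)$ dimensions that Luo et al. obtain for the Cauchy kernel. For the Gaussian kernel it leaves a gap of $\log^2n$, and we know of no stronger published lower bound.

### 1.2 Our Results

Our main result closes this gap.

**Theorem 1.1.** *Let $\kappa$ be a Gaussian, logistic, sigmoid or generalized Gaussian kernel, or any relative-distance smooth kernel with $d_1=d_2$. For every fixed $B\ge1$ there is $c>0$ such that, for $\log^{-B}n\le\epsilon\le c\log n$,*
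$$w(n,\epsilon)=\Theta\Big(\frac{\log^3n}{\epsilon^2}\Big),\qquad b(n,\epsilon)=\Theta\Big(\frac{n\log^3n}{\epsilon^2}\Big).$$

Thus every constant approximation factor requires $\Omega(\log^3n)$ dimensions, and reducing to $O(\log n)$ dimensions distorts some mode value by $n^{\Omega(1)}$. The dependence on $d_2/d_1$ is necessary as well.

**Theorem 1.2.** *For all $0<d_1<d_2$ there is a relative-distance smooth kernel with these exponents and the following property. For every fixed $B\ge1$ there is $c>0$ such that, for $\log^{-B}n\le\epsilon\le c$,*
$$w(n,\epsilon)=\Theta\Big(\frac{\log^{2d_2/d_1+1}n}{\epsilon^2}\Big),\qquad b(n,\epsilon)=\Theta\Big(\frac{n\log^{2d_2/d_1+1}n}{\epsilon^2}\Big).$$

For smaller errors our construction loses a factor of about $\log(1/\epsilon)$.

**Theorem 1.3.** *Let $\kappa$ be as in Theorem 1.1. There is $c>0$ such that, for $n^{-c}\le\epsilon\le1/\log n$ and $\ell=\log(1/\epsilon)$,*
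$$w(n,\epsilon)=\Omega\Big(\frac{\log^3n}{\epsilon^2\,\ell\log\ell}\Big),\qquad b(n,\epsilon)=\Omega\Big(\frac{n\log^3n}{\epsilon^2\,\ell}\Big).$$

We do not know whether this loss is necessary. All three theorems rely on the requirement that every subset be preserved. Some such requirement is needed for data-dependent maps, since a single mode value can be approximated on a line. The theorems give no lower bound on the rows a random matrix needs for one set fixed in advance, nor on running time.

We follow the counting strategy of Larsen and Nelson and of Alon and Klartag: we build more distinguishable configurations than fit in low dimension. The difficulty is that the relevant distances are those at which the kernel is polynomially small. A mode value sees them only through an average over a large cloud of points around the cloud's own center. For Theorem 1.1, we arrange for every point to lie in about $\log^2n/\epsilon^2$ clouds, each selected from $n^{\Omega(1)}$ candidates. A tensor product construction lets us move the point slightly toward all the selected centers at once. Each selection then stores $\Omega(\log n)$ bits that mode values can detect.

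**Paper Structure.** Section 2 gives definitions and the upper bounds. Section 3 constructs the hard configurations, and Section 4 shows that mode values distinguish them. Section 5 contains the counting argument and derives the three theorems. The longer proofs are in Appendix A.

## 2 Preliminaries

**Notation.** Norms are Euclidean, logarithms are natural, and $n$ is sufficiently large. Constants may depend on $\kappa$, on $B$, and on the fixed integer $r$ of Section 3. Kernels $\kappa:[0,\infty)\to(0,1]$ are continuous, non-increasing, differentiable on $(0,\infty)$, and satisfy $\kappa(0)=1$. Hence $\mu_M(S)\ge1$, and the maximum is attained in the convex hull of the points.

**Definition 2.1** (Luo et al., 2023). The kernel $\kappa=e^{-f}$ is *relative-distance smooth* if, for some constants $c_1,d_1,q_1,c_2,d_2>0$ and all $t>0$,
$$c_1t^{d_1}-q_1\le tf'(t)\le c_2t^{d_2}. \tag{2}$$

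We write $\nu=d_2/d_1\ge1$. Integrating (2) gives $f(t)\le (c_2/d_2)t^{d_2}$ for all $t$, and $f(t)=\Omega(t^{d_1})$ for large $t$.

**Compressing Distances.** We use two standard upper bounds.

**Fact 2.2.** *Let $0<\gamma<1/2$. The squared distances among $n$ Euclidean points can be realized within a factor $1+\gamma$ in dimension $O(\gamma^{-2}\log n)$ (Johnson and Lindenstrauss, 1984). If the distances lie in $[1,\Phi]$, they can be stored to relative error $\gamma$ in $O(\gamma^{-2}n\log n+n\log\log\Phi)$ bits (Indyk and Wagner, 2021, Theorem 1.2).*

**Kirszbraun Extension Theorem.** As in Lee et al., we move modes between configurations by Lipschitz extension.

**Fact 2.3** (Kirszbraun, 1934). *Let $(p_i)$ and $(p_i')$ be configurations in two Euclidean spaces, with $\|p'_i-p'_j\|\le L\|p_i-p_j\|$ for all $i,j$. For every $y$ there is $y'$ with $\|y'-p'_i\|\le L\|y-p_i\|$ for all $i$.*

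**Hypercontractivity.** The next fact is needed only for Theorem 1.2.

**Fact 2.4** (Bonami's lemma; see O'Donnell, 2014, Chapter 9). *A polynomial $P$ of degree at most $m$ in independent uniform signs satisfies $\mathbb EP^4\le9^m(\mathbb EP^2)^2$.*

Facts 2.2 and 2.3 give the upper bounds in our theorems. The dimension bound is essentially that of Luo et al.

**Proposition 2.5.** *For a relative-distance smooth kernel and $1/n\le\epsilon\le\log n$, both $w(n,\epsilon)$ and $b(n,\epsilon)/n$ are $O(\log^{2\nu+1}(n)/\epsilon^2)$.*

## 3 A Family of Hard Configurations

Fix an integer $r\ge3$. The parameters of the construction are powers of two $D\ge k$ and $q\ge2$, and an integer $T$. Put $\rho=\sqrt{k/D}$. We call the parameters *admissible* if
$$(2q)^k\le4^D,\qquad T\le(k(q-1))^r,\qquad d:=2D(kq)^r\le2^{D/4}, \tag{3}$$
and both $k$ and $\rho^4T$ exceed a sufficiently large constant depending on $\kappa$ and $r$. We assume this throughout. The main case is $q=2$ and $k=D=\Theta(\log n)$, where $\rho=1$.

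**Cubes.** Index the standard basis of $\mathbb R^q$ by $\mathbb F_q$. Let $U_{k,q}\subset\mathbb R^{kq}$ consist of the $(2q)^k$ unit vectors $k^{-1/2}(v^1,\dots,v^k)$ in which each block $v^l$ is a signed basis vector. For $z\in\{\pm1\}^k$ and $a\in\mathbb F_q\setminus\{0\}$, let $J_{z,a}$ be the linear map that acts on block $l$ by $e_c\mapsto z_le_{c+a}$. It is an involution, and for every $v\in U_{k,q}$,
$$\langle v,J_{z,a}v\rangle=0,\qquad \langle J_{z,a}v,J_{z',a'}v\rangle=\mathbf 1[a=a']\,\langle z,z'\rangle/k. \tag{4}$$

Each such map $J$ partitions $U_{k,q}$ into *cubes*. The cube through $v$ consists of the $2^k$ points obtained by applying $J$ to some of the blocks of $v$. Its center is $(v+Jv)/2$, whichever of its points $v$ we start from. A uniform point of the cube is its center plus a sum, with independent signs, of $k$ orthogonal vectors of squared length $1/(2k)$.

Restricting $z$ to the rows of a $k\times k$ Hadamard matrix leaves $k(q-1)$ maps. By (4), their images of any one $v$ are orthonormal. Choose $T$ distinct $r$-tuples $(J_{j1},\dots,J_{jr})$, $j\in[T]$, of these maps. On $U_{D,2}$ we use all the maps $J_z:=J_{z,1}$, for $z\in\{\pm1\}^D$.

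**Cells.** Let $U=U_{D,2}\times U_{k,q}^r$. For $u=(u_0,\dots,u_r)\in U$, define unit vectors in $\mathbb R^d$ by
$$F(u)=u_0\otimes u_1\otimes\dots\otimes u_r,\qquad G_{j,z}(u)=J_zu_0\otimes J_{j1}u_1\otimes\dots\otimes J_{jr}u_r.$$
A *cell of type $(j,z)$* is a product of cubes for $J_z,J_{j1},\dots,J_{jr}$. It has $s=2^{D+rk}$ elements, and the cells of any one type partition $U$.

**Configurations.** Our index set $I$ contains $2^D$ indices *over* each $u\in U$. Write $u(i)$ for the element under $i$. By (3),
$$N:=|I|\le2^{(2r+3)D}.$$
A *labeling* is a map $\pi:I\times[T]\to\{\pm1\}^D$ such that, for each $u$ and $j$, the $2^D$ indices over $u$ receive distinct labels $\pi(i,j)$. It defines a configuration $M_\pi$ by
$$m_i=\rho F(u(i))+Z_i,\qquad Z_i=\frac1{\sqrt T}\sum_{j=1}^TG_{j,\pi(i,j)}(u(i)).$$
By (4), $Z_i$ is a unit vector orthogonal to $F(u(i))$. It is a combination of $DT$ orthonormal vectors that depend only on $u(i)$. The coefficients are the entries of the labels of $i$, divided by $\sqrt{DT}$.

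For a cell $Q$ of type $(j,z)$, define the *test set*
$$S_\pi(Q)=\{i: u(i)\in Q,\ \pi(i,j)=z\}.$$
It has exactly one index over each element of $Q$. For fixed $j$, the test sets partition $I$. We will use the quantities
$$t_1=1+\rho^2(1-2^{-r-1}),\qquad \delta=\frac{2^{-r}\rho}{\sqrt T},\qquad \beta=4\sqrt{\frac{r+2}{T}},\qquad \eta=\frac{9^{-r-1}}{16}.$$

The first lemma describes a test set of $\pi$ inside the configuration of another labeling $\pi'$. Primes mark the vectors belonging to $\pi'$.

**Lemma 3.1.** *Let $Q$ be a cell of type $(j,z)$, let $X$ be the mean of $F$ on $Q$, and let $x=\rho X+h$. For $i\in S_\pi(Q)$, put*
$$\theta_i=\langle\pi(i,j),\pi'(i,j)\rangle/D,\qquad P_i=2\rho\langle F(u(i))-X,h\rangle.$$
*Then*
$$\|m'_i-x\|^2=t_1-\delta\theta_i+\|h\|^2-P_i-2\langle Z'_i,h\rangle. \tag{5}$$
*For uniform $i\in S_\pi(Q)$, the variable $P_i$ is a mean-zero polynomial of degree at most $r+1$ in independent signs, and for all real $y$,*
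$$\mathbb E\,e^{yP_i}\le\exp\big((r+1)y^2\|h\|^2/D\big). \tag{6}$$

If $\pi'=\pi$ then every $\theta_i$ is $1$, whereas for an unrelated $\pi'$ most $\theta_i$ are near $0$. So the test set lies closer to its center $\rho X$ under its own labeling. The next lemma supplies many mutually unrelated labelings and controls the last term of (5).

**Lemma 3.2.** *There is a family $\mathcal P$ of labelings with $\log|\mathcal P|\ge\eta NTD/20$ such that:*

*(a) For each $\pi\in\mathcal P$ and $h\in\mathbb R^d$, fewer than $d$ indices have $|\langle Z_i,h\rangle|>\beta\|h\|$.*

*(b) For each $\pi\in\mathcal P$ and $x\in\mathbb R^d$, fewer than $d$ indices have $\|m_i-x\|^2<3/4$.*

*(c) For distinct $\pi,\pi'\in\mathcal P$, there is a cell $Q$ such that at most $\eta s$ indices of $S_\pi(Q)$ have $\theta_i>1/2$.*

## 4 Distinguishing Configurations by Their Mode Values

We enlarge the configurations by a factor $\sigma$, chosen so that typical kernel values are polynomially small in $N$. Equivalently, we keep the points fixed and use the kernel $g(t)=\kappa(\sigma^2t)$. In the lower bound arguments all mode values refer to $g$, and $\mu_\pi$ stands for $\mu_{M_\pi}$.

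**Definition 4.1.** The family $\mathcal P$ is *$\Delta$-separated at scale $\sigma$* if for all distinct $\pi,\pi'\in\mathcal P$ there is $S\subseteq I$ with
$$\mu_\pi(S)\ge2^{3D/4}\qquad\text{and}\qquad\mu_\pi(S)\ge e^{\Delta}\mu_{\pi'}(S).$$

### 4.1 Kernels with Equal Exponents

When $d_1=d_2$ and $\sigma^{2d_1}=\Theta(D)$, the slope of $-\log g$ is $\Theta(D)$ at all relevant distances. A change of $\delta$ in squared distance then changes $\log g$ by $\Theta(D\delta)$. The main task is to show that the mode stays near the center of the test set, where (5) lets us compare the two labelings.

**Lemma 4.2.** *Let $\kappa$ be relative-distance smooth with $d_1=d_2$. Then $\mathcal P$ is $\Omega(\sqrt{kD/T})$-separated at some scale with $\sigma^{2d_1}=\Theta(D)$.*

### 4.2 Kernels with Unequal Exponents

When $d_1<d_2$, condition (2) allows short intervals on which the slope reaches $\Theta(D^\nu)$. We place the test set exactly at the start of such an interval. Under a different labeling, a constant fraction of its points are pushed into or past the interval, unless the query point moves so far that it loses a constant factor anyway.

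**Lemma 4.3.** *For all $0<d_1<d_2$ there is a relative-distance smooth kernel with these exponents and the following property. If $q=2$, $k=D$, and $T/D^{2\nu}$ exceeds a sufficiently large constant, then $\mathcal P$ is $\Omega(D^\nu/\sqrt T)$-separated at some scale with $\sigma^{2d_1}=\Theta(D)$.*

## 5 Lower Bounds on Dimension and Space

A mode embedding need not preserve long distances or stay in a bounded region, so we count configurations by their short distances. Call $p,p'\in(\mathbb R^w)^N$ *$(R,\gamma)$-close* if, for all $i,j$,
$$\big|\min(\|p_i-p_j\|^2,R^2)-\min(\|p'_i-p'_j\|^2,R^2)\big|\le\gamma R^2.$$
The next lemma adapts the volume argument of Alon and Klartag (2017, Lemma 3.2). To handle unbounded configurations we describe each point relative to a neighbor, as Indyk and Wagner (2021) do.

**Lemma 5.1.** *Let $0<\gamma<1$. If no two members of $\mathcal F\subset(\mathbb R^w)^N$ are $(R,\gamma)$-close, then*
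$$\log|\mathcal F|\le N\log N+O\Big(Nw\log\Big(2+\frac{\log N}{\gamma^2w}\Big)\Big).$$

Separated labelings cannot have close embeddings, which gives our general lower bound.

**Theorem 5.2.** *Let $\kappa$ be relative-distance smooth, and let $\mathcal P$ be $5\epsilon$-separated at a scale with $\sigma^{2d_1}=\Theta(D)$. Suppose that $2^{-D/4}\le\epsilon\le cD$ for a sufficiently small constant $c$, and that $n\ge N$. Then, with $W=D^{2\nu+1}/\epsilon^2$ and $w=w(n,\epsilon)$,*
$$b(n,\epsilon)=\Omega(nTD)\qquad\text{and}\qquad w\log(2+W/w)=\Omega(TD).$$

It remains to choose parameters. In both proofs below, $D$ is the largest power of two with $2^{(2r+3)D}\le n$. Thus $D=\Theta(\log n)$ and $N\le n$.

*Proof of Theorems 1.1 and 1.2.* The upper bounds are Proposition 2.5. For the lower bounds, take
$$r=\lceil2\nu+2B\rceil+1,\qquad q=2,\qquad k=D,\qquad T=\lfloor c_0D^{2\nu}/\epsilon^2\rfloor.$$
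Then (3) holds. Choose the constant $c_0$ small enough that the separation in Lemma 4.2 or 4.3 is at least $5\epsilon$. Then choose $c$ small enough that $T$ is as large as admissibility and these lemmas require, and that Theorem 5.2 applies.

We have $TD=\Theta(W)$, so $b(n,\epsilon)=\Omega(nW)$. Also $y=w/W$ satisfies $y\log(2+1/y)=\Omega(1)$, which forces $y=\Omega(1)$. ∎

*Proof of Theorem 1.3.* Take $r=3$. Let $q$ be the least power of two with $q-1\ge1/\epsilon$, and let $k$ be the largest power of two with $(2q)^k\le4^D$. Then $k=\Theta(D/\ell)$. Put $T=\lfloor c_0kD/\epsilon^2\rfloor$, with $c_0\le1$ small enough for Lemma 4.2 to give separation $5\epsilon$.

Since $D\le1/\epsilon$, we have $T\le k/\epsilon^3\le(k(q-1))^3$ and $\rho^4T=\Omega(D)$. For small enough $c$, the bound $\epsilon\ge n^{-c}$ makes $k$ sufficiently large and gives $d\le2^{D/4}$ and $\epsilon\ge2^{-D/4}$. So Theorem 5.2 applies, with $TD=\Theta(W/\ell)$. It gives the bound on $b$, and shows that $y=w/W$ satisfies $y\log(2+1/y)=\Omega(1/\ell)$. Hence $y=\Omega(1/(\ell\log\ell))$. ∎

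## A Additional Proofs

### A.1 Proofs for Section 2

*Proof of Proposition 2.5.* Choose $\xi=O(\log^{1/d_1}n)$ with $\kappa(\xi)\le n^{-3}$. For $t\le\xi$ and $\gamma\le1$, condition (2) gives
$$f((1+\gamma)t)-f(t)\le c_2(2\xi)^{d_2}\gamma=O(\gamma\log^\nu n).$$
Suppose the squared distances in $M$ and $M'$ agree within a factor $1+\gamma$. Apply Fact 2.3 to a mode of $S$ in $M$, and ignore the points at squared distance more than $\xi$ from it. This gives
$$\mu_{M'}(S)\ge e^{-O(\gamma\log^\nu n)}\big(\mu_M(S)-n^{-2}\big).$$
The same holds with $M$ and $M'$ exchanged. Taking $\gamma$ to be a small constant multiple of $\epsilon/\log^\nu n$ gives (1) with error $\epsilon/2$. Fact 2.2 now gives the dimension bound.

For the bit bound, assume that $M\subset\mathbb R^n$. In each coordinate, shorten every gap longer than $3\sqrt\xi$ between consecutive values to $3\sqrt\xi$. Points within $\sqrt\xi$ of a common location, before or after this step, undergo a common translation. So mode values change by at most $n^{-2}$.

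The function $y\mapsto\kappa(y^2)$ is Hölder continuous on $[0,\infty)$, since its derivative has magnitude at most $2c_2y^{2d_2-1}\kappa(y^2)$. Rounding to a grid of spacing $n^{-O(1)}$ therefore changes mode values by at most another $n^{-2}$. Record which points now coincide, using $O(n\log n)$ bits, and apply Fact 2.2 with $\Phi=n^{O(1)}$. The decoder answers using any configuration consistent with the stored distances. ∎

### A.2 Proofs for Section 3

*Proof of Lemma 3.1.* For every $u\in Q$,
$$X=\frac{u_0+J_zu_0}2\otimes\frac{u_1+J_{j1}u_1}2\otimes\dots\otimes\frac{u_r+J_{jr}u_r}2.$$
By (4), we have $\|X\|^2=\langle F(u),X\rangle=2^{-r-1}$ and
$$\langle G_{j',z'}(u),X\rangle=2^{-r-1}\,\mathbf 1[j'=j]\,\langle z,z'\rangle/D.$$
Hence $\|F(u)-X\|^2=1-2^{-r-1}$ and $2\rho\langle Z_i',X\rangle=\delta\theta_i$. Expanding $\|\rho(F(u(i))-X)+Z_i'-h\|^2$ gives (5).

For uniform $i\in S_\pi(Q)$, the factors $u_l$ of $u=u(i)$ are independent uniform points of cubes. Each is affine in its own signs, which gives the claim about the degree. Let $\bar u_l$ be the centers of the cubes. Then
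$$F(u)-X=\sum_{l=0}^r u_0\otimes\dots\otimes u_{l-1}\otimes(u_l-\bar u_l)\otimes\bar u_{l+1}\otimes\dots\otimes\bar u_r.$$
Given $u_0,\dots,u_{l-1}$, term $l$ contributes $2\rho\langle u_l-\bar u_l,h_l\rangle$ to $P_i$, for a fixed vector with $\|h_l\|\le\|h\|$. This is a weighted sum of independent signs with variance at most $2\rho^2\|h\|^2/k=2\|h\|^2/D$. Its moment generating function is therefore at most $\exp(y^2\|h\|^2/D)$. Taking conditional expectations for $l=r,\dots,0$ proves (6). ∎

*Proof of Lemma 3.2.* We first show that at least half of all labelings satisfy (a). If (a) fails, there are $d$ indices and signs for which $V=\sum\pm Z_i$ has norm greater than $d\beta$. Then $\langle V,y\rangle>d\beta/2$ for some $y$ in a fixed $1/2$-net of the unit sphere, of size at most $5^d$.

Fix the indices, the signs and $y$. If all labels were independent and uniform, $\langle V,y\rangle$ would be a weighted sum of independent signs with variance at most $d/(DT)$. By Hoeffding's inequality it would exceed $d\beta/2$ with probability at most
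$$e^{-d\beta^2DT/8}=e^{-(2r+4)Dd}.$$
In a uniform labeling, the labels of these $d$ indices take any prescribed values with probability at most $(2^D-d)^{-dT}\le2\cdot2^{-DdT}$, because $d^2T\le2^{3D/4}$. So the probability at most doubles. By a union bound, (a) fails with probability at most $2(10N)^de^{-(2r+4)Dd}\le1/2$.

Property (b) follows from (a). Let $y=\|\rho F(u(i))-x\|$, so that $\|x\|\le1+y$. If $|\langle Z_i,x\rangle|\le\beta\|x\|$, then
$$\|m_i-x\|^2\ge1+y^2-2\beta(1+y)\ge1-2\beta-\beta^2\ge3/4.$$

For (c), call $\pi$ and $\pi'$ *related* if more than $\eta NT$ pairs $(i,j)$ have $\langle\pi(i,j),\pi'(i,j)\rangle>D/2$. Fix $\pi$ and draw the labels of $\pi'$ independently. Each pair satisfies this inequality with probability at most $e^{-D/8}$. So the two are related with probability at most $2^{NT}e^{-\eta NTD/8}$.

Independent labels form a labeling with probability at least $e^{-NT}$, since $K!\ge(K/e)^K$ for $K=2^D$. Thus the fraction of labelings related to $\pi$ is at most
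$$(2e)^{NT}e^{-\eta NTD/8}\le e^{-\eta NTD/10}.$$
Greedy selection gives at least $\frac12e^{\eta NTD/10}$ pairwise unrelated labelings satisfying (a). Each pair $(i,j)$ is accounted for by exactly one test set of $\pi$, so averaging over test sets gives (c). ∎

### A.3 Proofs for Section 4

*Proof of Lemma 4.2.* By (2) there are constants $a>0$ and $A\ge1$ such that, for large $\sigma$ and $\Lambda=a\sigma^{2d_1}$,
$$\Lambda\le-(\log g)'\le A\Lambda\ \text{ on }[1/2,8],\qquad g(3)\ge e^{-A\Lambda}. \tag{7}$$
Choose $\sigma$ so that $\Lambda=D/(20(r+1)A^2)$.

Given distinct $\pi,\pi'\in\mathcal P$, take $Q$ from Lemma 3.2(c) and let $S=\{i\in S_\pi(Q):\theta_i\le1/2\}$. Then $|S|\ge s/2$. Write $\mu'=\mu_{\pi'}(S)$. Evaluating (5) at $h=0$ gives $\mu'\ge\frac s2g(t_1+\delta)$. Since $t_1+\delta\le3$, it follows from (7) that
$$\mu'\ge\tfrac s2\,g(t_1)e^{-A\Lambda\delta}\qquad\text{and}\qquad\mu'\ge2^{3D/4}. \tag{8}$$

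Let $x=\rho X+h$ attain $\mu'$ in the convex hull of $M_{\pi'}$. All points of both configurations have norm at most $\sqrt2$. Hence $\|h\|\le2$, and all their squared distances to $x$ are at most $8$.

Discard the indices that are exceptional in Lemma 3.2(a) for $h$, or in Lemma 3.2(b) for $x$, under either labeling. Call the remaining set $S^\circ$. It contributes at least $\mu'-4d\ge(1-4\cdot2^{-D/2})\mu'$ to $\mu'$.

*Step 1: the mode is near the center.* For $i\in S^\circ$, equation (5) gives $\|m_i'-x\|^2-t_1=\|h\|^2-E_i$ with $|E_i|\le|P_i|+\delta+4\beta$. By (7) and the mean value theorem,
$$g(\|m_i'-x\|^2)\le g(t_1)\exp\big(-\Lambda\|h\|^2+A\Lambda(|P_i|+\delta+4\beta)\big).$$
By (6) and the choice of $\Lambda$, the average of $e^{A\Lambda|P_i|}$ over the whole test set is at most $2e^{\Lambda\|h\|^2/2}$. Summing over $S^\circ$ gives
$$\mu'/2\le2s\,g(t_1)\exp\big(-\Lambda\|h\|^2/2+A\Lambda(\delta+4\beta)\big).$$
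Comparing with (8), we obtain
$$\|h\|^2\le\frac{2\log8}{\Lambda}+4A\delta+8A\beta=\rho^2\cdot O\Big(\frac1k+\frac1{\sqrt{\rho^4T}}\Big).$$
The ratio $\delta/\beta$ is a constant multiple of $\rho$. Admissibility therefore gives $\|h\|\le\delta/(16\beta)$.

*Step 2: comparing the labelings at $x$.* Subtract (5) for $\pi$ from (5) for $\pi'$. For $i\in S^\circ$,
$$\|m_i'-x\|^2-\|m_i-x\|^2\ge\delta(1-\theta_i)-4\beta\|h\|\ge\delta/4.$$
By (7),
$$\mu_\pi(S)\ge e^{\Lambda\delta/4}(1-4\cdot2^{-D/2})\mu'\ge e^{\Lambda\delta/8}\mu'.$$
The last inequality holds because $\Lambda\delta=\Theta(\sqrt{kD/T})$ and $T\le2^{D/4}$. Together with (8), this proves the lemma. ∎

*Proof of Lemma 4.3.* Let $\tau$ range over $100,100^2,\dots$. Define $\kappa=e^{-f}$ by $f(0)=0$ and $f'=\varphi+\sum_\tau\psi_\tau$, where the summands are continuous, nonnegative, and as follows.

- The function $\varphi$ vanishes on $[0,1]$, is $\Theta(t^{d_1-1})$ for $t\ge2$, and equals $\tau^{d_1-1}$ on each interval $[\tau/4,8\tau]$.
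- The function $\psi_\tau$ is supported on $[\tau,\tau+\tau^{1-d_2}]$ and is at most $\tau^{d_2-1}$. It equals this value except on the first and last $e^{-\tau^{d_1}}$ fractions of that interval.

This kernel satisfies (2). Each $\psi_\tau$ has integral at most $1$, so $f(\tau)=O(\tau^{d_1})$.

Choose the largest $\tau$ with $\tau^{d_1}\le c'D$. Here the constant $c'$ is small enough that $(r+1)c'\le\eta/2$ and $\kappa(\tau)\ge2^{-D/4}$. Put $t^*=t_1-\delta\in[1,2]$ and
$$\sigma^2=\tau/t^*,\qquad\Lambda=\tau^{d_1}/t^*=\Theta(D),\qquad H_0=\tau^{d_2}/t^*=\Theta(D^\nu).$$
For $t\in[1/2,8]$ we then have
$$g(t)=g(t^*)\exp\big(-\Lambda(t-t^*)-\chi(t-t^*)\big),$$
where $\chi$ is nonnegative and non-decreasing, and $\chi(y)\ge H_0y-e^{-\Omega(D)}$ for $0\le H_0y\le1/2$.

Let $\zeta=H_0\delta/8=\Theta(D^\nu/\sqrt T)$. The assumption on $T$ gives $\zeta\le1/8$, and $T\le D^r$ gives $\zeta\ge D^{-O(1)}$. Hence $\chi(\delta/4)\ge\zeta$.

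Given distinct $\pi,\pi'\in\mathcal P$, take $Q$ from Lemma 3.2(c) and let $S=S_\pi(Q)$. Evaluating at the center gives $\mu_\pi(S)\ge s\,g(t^*)\ge2^{3D/4}$.

Let $x=X+h$ be a mode of $S$ under $\pi'$, in the convex hull. Apart from fewer than $2d$ indices, Lemma 3.2 and (5) give $\|m'_i-x\|^2\in[3/4,8]$ and
$$\|m'_i-x\|^2-t^*\ge\delta(1-\theta_i)-P_i+\|h\|^2/2-2\beta^2.$$
Here we used $2\beta\|h\|\le\|h\|^2/2+2\beta^2$. On the set
$$\Gamma=\{i\in S:\theta_i\le1/2,\ -1/\Lambda\le P_i\le0\},$$
the right side is at least $\delta/2-2\beta^2\ge\delta/4$. Therefore
$$\mu_{\pi'}(S)\le2d+s\,g(t^*)e^{2\Lambda\beta^2}\Psi,\qquad\Psi=e^{-\Lambda\|h\|^2/2}\,\mathbb E\,e^{\Lambda P_i-\zeta\mathbf 1[i\in\Gamma]}. \tag{9}$$
We claim that $\Psi\le1-\eta\zeta/5$. Note that (6) gives $\mathbb Ee^{\Lambda P_i}\le e^{\Lambda\|h\|^2/4}$.

**Case 1:** $\Lambda\|h\|^2\ge1$. Then $\Psi\le e^{-1/4}$, which suffices.

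**Case 2:** $\Lambda\|h\|^2<1$. By (6), $\mathbb EP_i^2\le2(r+1)\|h\|^2/D$. Chebyshev's inequality gives $\Pr[P_i<-1/\Lambda]\le\eta$.

By Hölder's inequality, $(\mathbb EP_i^2)^3\le(\mathbb E|P_i|)^2\,\mathbb EP_i^4$. Fact 2.4 then gives $(\mathbb E|P_i|)^2\ge9^{-r-1}\mathbb EP_i^2$. Since $P_i$ has mean zero, Cauchy–Schwarz gives $(\mathbb E|P_i|/2)^2\le\Pr[P_i\le0]\,\mathbb EP_i^2$. So $\Pr[P_i\le0]\ge4\eta$, and this also holds if $P_i$ is identically zero.

Together with Lemma 3.2(c), these bounds give $\Pr[\Gamma]\ge2\eta$. Hence
$$\Psi\le1-e^{-1/2}\cdot e^{-1}(1-e^{-\zeta})\cdot2\eta\le1-\eta\zeta/5,$$
which proves the claim.

Both $\Lambda\beta^2=O(D/T)$ and $d/2^{3D/4}$ are $o(\zeta)$ as $D$ grows. Thus (9) gives $\mu_{\pi'}(S)\le e^{-\eta\zeta/6}\mu_\pi(S)$. ∎

### A.4 Proofs for Section 5

*Proof of Lemma 5.1.* Rescale so that $R=1$. In each configuration, join points at distance at most $1$ and choose a rooted spanning tree of each component. There are at most $N^N$ possible forests. Translate each component so that its root, if it has index $i$, lies at the anchor $3Ni\,e_1$. Different components remain more than $1$ apart, so truncated distances do not change. It suffices to count the configurations with one given forest.

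Let $\omega=c\min(\gamma/\sqrt{\log N},1/\sqrt w)$ for a small absolute constant $c$. Perturb a configuration to $\hat p_i=p_i+v_i$, where the $v_i$ are independent and uniform in $[-\omega,\omega]^w$. By Hoeffding's inequality and a union bound, with probability at least $1/2$ all pairs $i\ne j$ satisfy
$$|2\langle p_i-p_j,v_i-v_j\rangle|\le\frac\gamma8\|p_i-p_j\|,\qquad\Big|\|v_i-v_j\|^2-\frac{2w\omega^2}3\Big|\le\frac\gamma8.$$
Call such a perturbation *good*. For a good perturbation, $\min(\|\hat p_i-\hat p_j\|^2-2w\omega^2/3,\,1)$ is within $\gamma/4$ of $\min(\|p_i-p_j\|^2,1)$. So the good perturbations of different members of $\mathcal F$ form disjoint sets, each of volume at least $\frac12(2\omega)^{Nw}$.

Replace each point by its difference from its parent, or from its anchor if it is a root. This change of variables preserves volume. It sends every perturbation into a product of $N$ balls of radius $2$, which has volume at most $(C/\sqrt w)^{Nw}$ for an absolute constant $C$. Hence
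$$|\mathcal F|\le2N^N\big(C/(2\omega\sqrt w)\big)^{Nw},$$
as required. ∎

*Proof of Theorem 5.2.* For the bit bound, take $\lfloor n/N\rfloor$ disjoint blocks of $N$ indices. Place an arbitrary configuration from $\mathcal P$ on each block, and put any remaining points at the origin. Any two of these inputs differ by a factor $e^{5\epsilon}$ on some subset, so they need different sketches. Thus $b(n,\epsilon)\ge\lfloor n/N\rfloor\log_2|\mathcal P|=\Omega(nTD)$.

For the dimension bound we use three consequences of (2), $\sigma^{2d_1}=\Theta(D)$, $\log N=O(D)$ and $\epsilon\le cD$. There are a constant $R\ge3$ and a number $H=\Theta(D^\nu)$, with $H\ge D$, such that
$$g(1/2)\ge2e^\epsilon g(3/4),\qquad g(R^2/9)\le1/N,\qquad-(\log g)'\le H\ \text{ on }[1/2,R^2].$$
Put $\gamma=\epsilon/(HR^2)\le1/2$. Since $n\ge N$, every $M_\pi$ has an $\epsilon$-mode embedding in $\mathbb R^w$. We claim that embeddings $p,p'$ of distinct $\pi,\pi'\in\mathcal P$ are never $(R,\gamma)$-close.

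Suppose they are. Take $S$ from Definition 4.1, let $y$ be a mode of $S$ in $p$, and put $a_i=\|p_i-y\|^2$. We split $S$ into three parts.

*Near points.* Let $S_0=\{i\in S:a_i<1/2\}$, and let $V\ge|S_0|g(1/2)$ be its contribution to $\mu_p(S)$. If $S_0$ is nonempty, apply (1) to $S_0$ and then Lemma 3.2(b):
$$V\le e^\epsilon\mu_\pi(S_0)\le e^\epsilon\big(d+|S_0|g(3/4)\big)\le e^\epsilon d+V/2.$$
So $V\le2e^\epsilon d$.

*Far points.* The indices with $a_i>R^2/9$ contribute at most $1$ in total.

*Remaining points.* Any two of these have $\|p_i-p_j\|^2\le4R^2/9$. Closeness and $\gamma\le1/2$ then give $\|p'_i-p'_j\|^2\le\|p_i-p_j\|^2+\gamma R^2$. So on these indices the map
$$\big(p_i,\ R\sqrt{\gamma/2}\,e_i\big)\in\mathbb R^w\times\mathbb R^N\ \longmapsto\ p'_i$$
is $1$-Lipschitz. Fact 2.3, applied to $(y,0)$, gives $y'$ with $\|y'-p_i'\|^2\le a_i+\gamma R^2/2$. Each of these points thus contributes at least $e^{-\epsilon}g(a_i)$ at $y'$.

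Combining the three parts,
$$\mu_{p'}(S)\ge e^{-\epsilon}\big(\mu_p(S)-3e^\epsilon d\big)\ge e^{-2\epsilon}\mu_p(S).$$
The last step uses $\mu_p(S)\ge e^{-\epsilon}2^{3D/4}$ and $d\le2^{D/4}$, together with $3e^{2\epsilon}2^{-D/2}\le1-e^{-\epsilon}$. That inequality holds for large $D$ whenever $2^{-D/4}\le\epsilon\le D/10$.

Applying (1) to both embeddings gives $\mu_{\pi'}(S)\ge e^{-4\epsilon}\mu_\pi(S)$. This contradicts $5\epsilon$-separation and proves the claim.

Finally, $\gamma^{-2}\log N=\Theta(W)$. Lemmas 3.2 and 5.1 therefore give
$$\eta TD/20\le\log N+O\big(w\log(2+W/w)\big).$$
Since $\log N\le(2r+3)D$ and $T$ is sufficiently large, the first term on the right is at most half of the left side. Hence $w\log(2+W/w)=\Omega(TD)$. ∎
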